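\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\pf}[1]{\bigskip\noindent\underline{#1}\medskip\par\noindent}
\newcommand{\sk}{\sum_S\kappa_S}
\newcommand{\cl}{\underline{c}}

\begin{document}
\title{A Logarithmic Number of Donated Parts Stabilizes\\ Threshold Pooling with Ample Repair Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold pooling is known to make a joint spare parts pool stable if one exponential server does all repairs. We study the standard model with ample repair capacity: one part type, Poisson demands, emergency supply, independent and identically distributed repair times, and rationing based on the current stock. Here the core can be empty, and we determine how much outside help restores it. If the members can stock $C$ parts in total, a donation of at most $5\ln(C+2)+12$ parts always suffices, for any number of members and any demand rates and costs. Some pools need at least $\frac15\ln C-6$. If the sponsor also pays a fraction $\varepsilon$ of the cost of having no stock, the worst-case donation is $\Theta(\log\log(1/\varepsilon))$, whatever the size of the pool. Under full pooling, no donation that depends on $C$ alone suffices.
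\end{abstract}

\section{Introduction}

Departments of Defense (DoDs) that operate the same weapon system can save a great deal by sharing its spare parts. According to the review of \citet{lorell}, such programs are hard to sustain. Partners worry that a part will be missing when they need it, and that others will not pay their share. \citet{ssj} capture these concerns in a cooperative game, building on \citet{ssjh}. They show that the \emph{core} can be empty under \emph{full pooling}, where every demand is served while stock lasts. It is never empty under \emph{threshold pooling}, where the last parts are reserved for the DoDs with the highest downtime costs. For settings beyond their theorem, they propose to study a subsidy from a third party such as NATO.

Their theorem assumes that a single exponential server repairs all parts. Most of the spare parts literature assumes \emph{ample repair capacity} instead: parts are repaired in parallel, with a general repair time distribution. This is the model in which threshold policies are usually optimized \citep{dekker,kranenburg}, and the one in which \citet{karsten12} found that full pooling can be unstable. It is also the multi-class Erlang loss system, so it describes pools of servers, beds or vehicles as well. Whether thresholds can hold a pool together should therefore be asked for this model.

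In this paper, we answer that question. Throughout, there is one part type, demands are Poisson, rejected demands go to an emergency supplier, and rationing depends on the current stock only. The core of the threshold pooling game can then be empty, even if storage capacities do not bind. However, the instability is always small. Suppose that a \emph{sponsor} donates some parts to the pool, on the condition that nobody leaves.
\begin{itemize}
\item If the DoDs can stock $C$ parts in total, then at most $5\ln(C+2)+12$ donated parts make the core non-empty. Some pools need at least $\frac15\ln C-6$.
\item Let $W$ be the downtime cost rate without any stock, and let $0<\varepsilon\le e^{-2}$. If the sponsor also pays $\varepsilon W$, then at most $4\ln\ln(1/\varepsilon)+16$ parts suffice, for pools of every size. This order is best possible too.
\end{itemize}
Neither bound depends on the number of DoDs, the demand rates or the spread of the downtime costs. For comparison, the fluid relaxation, which is the usual way to obtain a balanced game, misjudges a critically loaded pool by an amount of order $\sqrt C$ parts. Under full pooling no bound in terms of $C$ exists at all.

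Like \citet{ssj}, we \emph{merge} the policies of a balanced collection of coalitions into one policy for all DoDs. Their proof lets all coalitions see the same repair completions. This breaks down with ample capacity, where the repair rate of a coalition depends on how many demands it has accepted. We work with stationary distributions instead. We place the distributions of all coalitions on a common quantile axis and build the merged policy by a one-dimensional recursion, which uses one part per step. We then charge the steps to the parts of the coalitions. The result, Theorem~\ref{thm:merge}, involves no costs: with few extra parts, \emph{every} DoD obtains at least its average fill rate. It therefore also covers pools that work with service targets, a setting studied by \citet{guajardo}.

Our work adds to the literature on cooperation in loss systems. \citet{karsten12}, \citet{ozen} and \citet{karsten14} give conditions for a non-empty core when all demands are treated alike. \citet{wong} examine cost allocations numerically for pools with hold-back levels. We know of no earlier bound on the instability of a loss system with rationing. Cash subsidies in cooperative games go back to the weak $\epsilon$-core of \citet{shapleyshubik}; see also the cost of stability of \citet{bachrach}. Restoring stability with a few extra resources is an idea from matching markets, used by \citet{nguyenvohra} and in the supplemented core of \citet{csaji}.

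Section~\ref{sec:prelim} contains preliminaries and Section~\ref{sec:model} introduces the games. We prove the upper bounds in Section~\ref{sec:main} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:end} concludes. The lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Loss systems with admission control}

Consider a set $S$ of players who share $K$ parts. Player $i$ generates demands according to a Poisson process with rate $\lambda_i>0$, independently of the others. An accepted demand puts one part in repair. Repair times are independent and identically distributed, and their mean is the unit of time.

A \emph{policy} specifies the probability $p_i(n)$ of accepting a demand of player $i$ when $n$ parts are in repair, with $p_i(K)=0$. Let $u_n=\sum_{i\in S}\lambda_ip_i(n)$. The stationary distribution $\pi$ of the number of parts in repair depends on the repair times only through their mean \citep{brumelle}, and is determined by
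\begin{equation}\label{eq:balance}
u_n\pi_n=(n+1)\pi_{n+1}\qquad(0\le n<K).
\end{equation}
The \emph{blocking probability} of player $i$ is $B_i=\sum_n\pi_n(1-p_i(n))$.

A policy is \emph{monotone} if every $p_i$ is non-increasing. It is a \emph{threshold policy} if there are integers $n_i$ such that $p_i(n)=1$ for $n<n_i$ and $p_i(n)=0$ otherwise. A \emph{randomized threshold policy} also allows a fractional value of $p_i(n_i)$.

\begin{theorem}[\citealp{miller}]\label{thm:miller}
For all $d\in\mathbb R_+^S$, the sum $\sum_i\lambda_id_iB_i$ is minimized by a threshold policy in which $d_i<d_j$ implies $n_i\le n_j$.
\end{theorem}

For exponential repair times, this policy is optimal among history-dependent rules as well.

\subsection{Cooperative games and balancedness}

A \emph{game} $(N,c)$ assigns a cost $c(S)$ to every non-empty coalition $S$ of a finite set $N$. A vector $x\in\mathbb R^N$ is \emph{stable} if $\sum_{i\in S}x_i\le c(S)$ for all $S$. The \emph{core} consists of the stable vectors with $\sum_{i\in N}x_i=c(N)$. We write $\cl$ for the largest total of a stable vector. Thus $c(N)-\cl$ is the smallest cash subsidy that keeps the players together. A \emph{balanced map} consists of weights $\kappa_S\ge0$ with $\sum_{S\ni i}\kappa_S=1$ for all $i\in N$.

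\begin{theorem}[\citealp{bondareva,shapley}]\label{thm:bs}
For every game, $\cl$ is the minimum of $\sk c(S)$ over all balanced maps $\kappa$.
\end{theorem}

\section{Pooling situations with ample repair and the associated games}\label{sec:model}

\subsection{Pooling situations}

A \emph{situation} is a tuple $(N,\lambda,C,h,d)$. DoD $i\in N$ has demand rate $\lambda_i>0$. It can keep up to $C_i\in\mathbb N_0$ parts, each at a cost $h_i\ge0$ per time unit, whether on the shelf or in repair. A rejected demand is met by an emergency procedure, at a downtime cost $d_i\ge0$. Repairs take place as in Section~\ref{sec:prelim}. If $h=0$, we may think of $C_i$ as a stock that DoD $i$ already owns. We write $C_S=\sum_{i\in S}C_i$ and $W=\sum_{i\in N}\lambda_id_i$.

\subsection{Threshold pooling games and sponsored games}

Let $H_S(K)$ be the lowest cost at which coalition $S$ can keep $K\le C_S$ parts. Let $\Psi_S(K)$ be the minimum of $\sum_{i\in S}\lambda_id_iB_i$ over all policies with $K$ parts. The \emph{threshold pooling game} is given by
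\[
c(S)=\min_{0\le K\le C_S}\{H_S(K)+\Psi_S(K)\}.
\]
If a sponsor places $g\in\mathbb N_0$ parts at the disposal of the grand coalition, free of charge, we obtain the \emph{sponsored game}
\[
c^g(N)=\min_{0\le K\le C_N}\{H_N(K)+\Psi_N(K+g)\},\qquad c^g(S)=c(S)\quad\text{for }S\ne N.
\]
The cost $c^g(N)$ is non-increasing in $g$ and at most $c(N)$. Hence
\begin{equation}\label{eq:crit}
\text{the core of $(N,c^g)$ is non-empty if and only if }c^g(N)\le\cl.
\end{equation}

\subsection{Two examples}

The first example shows that a sponsor cannot rescue full pooling.

\begin{example}
Fix $g$. Let $N=\{1,2\}$, $\lambda=(1,2g+2)$, $C=(1,0)$, $h=(0,0)$ and $d=(1,0)$. On their own, the DoDs have costs $\frac12$ and $0$. A pool of $g+1$ parts serves at most $g+1$ demands per time unit. Under full pooling, its cost is therefore at least $1-\frac{g+1}{2g+3}>\frac12$. So the core is empty despite $g$ donated parts, although $C_N=1$.
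\end{example}

The second example shows that threshold pooling can need help too, even with unlimited storage.

\begin{example}\label{ex:free}
Let $k=100$, $m=10^5$ and $\mu=10^7$. Take $N=\{0,1,2,3\}$, all $h_i=1$, and capacities so large that they never bind. Let $\lambda_0=\mu^2$, $\lambda_1=\mu^{-2k}$, $\lambda_2=\mu^{-2m}$, and let $\lambda_3$ be sufficiently small. The downtime costs are given by
\[
d_0=1-1/\mu,\quad \lambda_1d_1=10^{-3}(\mu/\lambda_1)^k,\quad \lambda_2d_2=10^{-3}\lambda_1^{-k-1},\quad \lambda_3d_3=\lambda_1d_1(\mu/\lambda_3)^m .
\]
We verify in the appendix that $c(\{0,1,2\})+c(\{0,1,3\})+c(\{2,3\})<2c(N)$. So the core is empty.
\end{example}

The cause is an effect that a single repair server does not have. Serving the cheap demands of DoD $0$ keeps many parts in repair. Repaired parts then return more often, so a stock-out ends sooner, and fewer parts need to be reserved for the others.

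\section{Core non-emptiness of sponsored threshold pooling games}\label{sec:main}

We proceed in three steps. First, we reduce the merging of policies to a one-dimensional recursion. Second, we count the steps of this recursion. Third, we derive the balancedness conditions.

Fix a balanced map $\kappa$. For every $S$ with $\kappa_S>0$, fix a monotone policy with $K_S$ parts and blocking probabilities $B_i^S$. Sums over $S$ range over these coalitions. Put
\[
\bar K=\sk K_S,\qquad \beta_i=\sum_{S\ni i}\kappa_SB_i^S\in(0,1].
\]
We look for a policy for $N$ that attains the blocking probabilities $\beta_i$ with few more than $\bar K$ parts. Removing parts that are never used only lowers $\bar K$. We may thus assume that all states $0,\dots,K_S$ have positive probability.

\subsection{Step 1: Reduction to a one-dimensional recursion}

Consider one coalition $S$, and let $T_n=\sum_{j\ge n}\pi_j$. We call the interval $(T_{n+1},T_n]$ \emph{level} $n$ of $S$. The levels partition $(0,1]$, with the congested states on the left. The leftmost level, $(0,T_{K_S}]$, is the \emph{stock-out level}. The left ends $T_1,\dots,T_{K_S}$ of the other levels are the \emph{grid points} of $S$. There is one grid point for each part.

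\begin{definition}
For $s$ in level $n$ of $S$, let $X_S(s)=n$, $p_i^S(s)=p_i(n)$ and $u_S(s)=u_n$. Define
\[
L_S(s)=\int_0^su_S,\qquad M_S(s)=\int_0^sX_S,\qquad D_S=M_S-L_S .
\]
\end{definition}

The functions $p_i^S$ are non-decreasing, so $L_S$ is convex, while $M_S$ and $D_S$ are concave. By \eqref{eq:balance},
\begin{equation}\label{eq:grid}
L_S(T_n)=M_S(T_{n+1}),\qquad D_S(T_n)=n\pi_n,\qquad D_S(T_{n+1})=u_n\pi_n .
\end{equation}
In particular $D_S(0)=D_S(1)=0$, and so $D_S\ge0$. Next we aggregate over the coalitions.

\begin{definition}
For $s\in(0,1]$, define
\begin{align*}
L(s)&=\sum_{i\in N}\lambda_i(s-\beta_i)^+, & M(s)&=s+\sk M_S(s), & \alpha(s)&=\ln\frac{M(s)}{L(s)},\\
U(s)&=\sum_{i:\,\beta_i\le s}\lambda_i, & G(s)&=\sk\big(K_S-X_S(s)\big), & q_i(s)&=\sum_{S\ni i}\kappa_S\big(1-p_i^S(s)\big),
\end{align*}
with $\alpha(s)=\infty$ if $L(s)=0$.
\end{definition}

The convex function $L$ describes an ideal pool that rejects player $i$ exactly on $(0,\beta_i]$. Its right derivative is $U$. The concave function $M$ is the cumulative repair flow of the coalitions, plus that of one extra part. The number $G(s)$ is the weighted count of grid points below $s$. Finally, $q_i$ is non-increasing, takes values in $[0,1]$ and has integral $\beta_i$.

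\begin{definition}
Given $\varepsilon\in[0,1)$, define
\[
t_0=\max\{\varepsilon,\min_i\beta_i\},\qquad t_{k+1}=\max\{s\le1: L(s)\le M(t_k)\}.
\]
For $s\in(0,1]$, let $\nu(s)$ be the number of indices $k$ with $t_k<s$.
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] We have $L(1)=\sk L_S(1)=M(1)-1\le\bar K$, and for all $s\in(0,1]$,
\[
M(s)-L(s)\ \ge\ s+\sk D_S(s)+\sum_{i:\,\beta_i\le s}\lambda_i\int_s^1q_i .
\]
\item[(ii)] The function $\alpha:(0,1]\to(0,\infty]$ is continuous, non-increasing and at least $1/(\bar K+1)$.
\item[(iii)] The sequence $(t_k)$ increases strictly until it reaches $1$, which takes finitely many steps. If $t_{k+1}<1$, then $L(t_{k+1})=M(t_k)$ and $\alpha(t_{k+1})\le\ln(t_{k+1}/t_k)\le\alpha(t_k)$.
\end{enumerate}
\end{lemma}

The next lemma says that the number of extra parts is governed by the average excess of $\nu$ over $G$.

\begin{lemma}\label{lem:build}
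Suppose that $E\ge0$ satisfies
\begin{equation}\label{eq:goal}
\int_0^\sigma\big(\nu(s)-G(s)\big)\,ds\le E\sigma\qquad\text{for all }\sigma\in(0,1].
\end{equation}
Then for every integer $K\ge\bar K+E+1$, there is a randomized threshold policy for $N$ with $K$ parts and $B_i\le\max\{\beta_i,\varepsilon\}$ for all $i\in N$.
\end{lemma}

\subsection{Step 2: Counting the steps of the recursion}

To obtain \eqref{eq:goal}, we give every grid point one unit of credit and let these credits pay for the steps $[t_k,t_{k+1}]$. The basic scheme spreads each credit over the level to the right of its grid point.

\begin{lemma}\label{lem:mid}
There are functions $\rho_S\ge0$ on $(0,1]$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\rho_S$ vanishes on the stock-out level of $S$ and has integral at most $1$ on every other level.
\item[(ii)] If $\alpha(t_k)<\infty$ and $t_{k+1}<1$, then
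$\displaystyle\sk\int_{t_k}^{t_{k+1}}\rho_S\ \ge\ 1-2\ln\frac{\alpha(t_k)}{\alpha(t_{k+1})}$.
\item[(iii)] If $s$ lies in level $n$ of $S$ and $\alpha=\alpha(s)<\infty$, then $s\rho_S(s)\le(1+1/\alpha)^2e^{\alpha}\,T_{n+1}/T_n$.
\end{enumerate}
\end{lemma}

The deficits in (ii) telescope, so their total is logarithmic in the range of $\alpha$. It remains to treat the two ends of that range. Where $\alpha$ is very large, accepted demands are very rare. Repair speeds then hardly matter, and we lose only a constant.

\begin{lemma}\label{lem:light}
Let $\Gamma=\bar K+2$ and $A=\Gamma\ln(2\Gamma^2)$. If $\alpha(s)\ge A$, then $\nu(s)\le G(se^{-3A})+5$.
\end{lemma}

Where $\alpha$ is very small, the pool is in heavy traffic. A second-order estimate again gives a constant loss. Call $\omega$ a \emph{weight} if it is non-increasing on $[0,1]$ and $0\le\omega(s)\le1-s$. Below, $T$ ranges over the grid points of $S$.

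\begin{lemma}\label{lem:heavy}
Let $0<\varepsilon\le e^{-2}$ and $s_*=\max\{s\le1:\alpha(s)\ge1/\ln(1/\varepsilon)\}$. For every weight $\omega$,
\[
\sum_{k:\,t_k>s_*}\omega(t_k)\ \le\ \sk\sum_{T\ge s_*}\omega(T)+11 .
\]
\end{lemma}

We now combine Lemma~\ref{lem:mid} with each of the last two lemmas.

\begin{lemma}\label{lem:count}
Inequality \eqref{eq:goal} holds with $E=9+5\ln(\bar K+2)$. If $0<\varepsilon\le e^{-2}$, it also holds with $E=13+4\ln\ln(1/\varepsilon)$.
\end{lemma}

\subsection{Step 3: Showing balancedness}

\begin{theorem}[Merging]\label{thm:merge}
Let $\kappa$ be a balanced map, and let every coalition with $\kappa_S>0$ use a monotone policy with $K_S$ parts. Let $\bar K$ and $\beta_i$ be as above, and let $K$ be an integer.
\begin{enumerate}
\item[(a)] If $K\ge\bar K+10+5\ln(\bar K+2)$, then some randomized threshold policy for $N$ with $K$ parts has $B_i\le\beta_i$ for all $i$.
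\item[(b)] If $0<\varepsilon\le e^{-2}$ and $K\ge\bar K+14+4\ln\ln(1/\varepsilon)$, then some such policy has $B_i\le\max\{\beta_i,\varepsilon\}$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:build} and~\ref{lem:count}, with $\varepsilon=0$ for (a).
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Consider any situation.
\begin{enumerate}
\item[(a)] If $g\ge11+5\ln(C_N+2)$, then the sponsored game $(N,c^g)$ has a non-empty core.
\item[(b)] If $0<\varepsilon\le e^{-2}$ and $g\ge15+4\ln\ln(1/\varepsilon)$, then $c^g(N)\le\cl+\varepsilon W$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bs}, choose $\kappa$ with $\sk c(S)=\cl$. By Theorem~\ref{thm:miller}, each $c(S)$ is attained by a threshold policy with some $K_S\le C_S$ parts. Suppose that $k_i^S$ of these parts are kept by DoD $i$. The numbers $\sum_{S\ni i}\kappa_Sk_i^S$ lie in $[0,C_i]$ and add up to $\bar K$. Hence $\bar K\le C_N$. Filling the cheapest locations first is optimal for fractional stocks too, so $H_N(\lfloor\bar K\rfloor)\le\sk H_S(K_S)$.

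In case (a), Theorem~\ref{thm:merge}(a) applies to $K=\lfloor\bar K\rfloor+g$ and gives
\[
c^g(N)\le H_N(\lfloor\bar K\rfloor)+\sum_{i\in N}\lambda_id_i\beta_i\le\sk\Big(H_S(K_S)+\sum_{i\in S}\lambda_id_iB_i^S\Big)=\cl .
\]
The claim follows from \eqref{eq:crit}. In case (b), Theorem~\ref{thm:merge}(b) gives the same inequality with the extra term $\varepsilon W$.
\end{proof}

If the pool can buy parts freely, the sponsor may simply pay cash.

\begin{corollary}\label{cor:cash}
If $h_i=h>0$ for all $i$ and $C_N\ge W/h$, then
\[
c(N)-\cl\ \le\ h\cdot\min\Big\{11+5\ln\big(2+c(N)/h\big),\ 16+4\ln\ln\max\{W/h,e^2\}\Big\}.
\]
\end{corollary}

\begin{proof}
We have $c(N)\le hK+\Psi_N(K)$ for every $K$, since $K>C_N$ implies $hK>W\ge c(N)$. With $\kappa$ as in the last proof, $h\bar K\le\cl\le c(N)$. Apply both parts of Theorem~\ref{thm:merge} with the smallest admissible $K$, taking $1/\varepsilon=\max\{W/h,e^2\}$ in (b).
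\end{proof}

In this setting, the share of the costs that must be subsidized tends to zero uniformly as $c(N)/h$ grows. The next result concerns DoDs that set service targets instead of downtime costs.

\begin{corollary}
Let DoD $i$ require $B_i\le b_i$, where $0<b_i\le1$. Let $k(S)$ be the least number of parts with which a monotone policy meets all requirements in $S$. Put $\varepsilon=\min\{e^{-2},\min_ib_i\}$. Then the game $(N,k)$ has a stable vector with total at least $k(N)-15-4\ln\ln(1/\varepsilon)$.
\end{corollary}

\begin{proof}
If all coalitions meet their requirements, then $\max\{\beta_i,\varepsilon\}\le b_i$. Now use Theorems~\ref{thm:merge}(b) and~\ref{thm:bs}.
\end{proof}

For instance, if no target is stricter than $10^{-6}$, then $26$ parts are enough for a pool of any size.

\section{Tightness of the bounds}\label{sec:lower}

We now construct pools that need many donated parts. DoD $0$ has many cheap demands, which set the repair speed. Each of the DoDs $1,\dots,R$ needs one reserved part fewer once that speed is high enough. DoD $R+1$ ties up so many parts that the grand coalition cannot reach this speed. Two further DoDs only bring parts.

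\begin{definition}\label{def:hard}
Given $g\in\mathbb N_0$, let $R=2g+12$, $b=7/5$ and $m_1=12R$. For $j=1,\dots,R$, let $a_j=m_{j+1}=6(m_j+1)$. Put
\[
\mu=a_R,\qquad m=\sum_{j=1}^Rm_j,\qquad Z=3\mu-R/2,\qquad \zeta=\tfrac78b^{-\mu},\qquad \xi=\frac{\zeta^{8\mu}}{14\mu}.
\]
For $j=1,\dots,R$, let $v_j=7\mu b^{-a_j}$ and $e_j=\sum_{l\le j}m_la_l$. Let $v_{R+1}=0$. The situation has $N=\{0,\dots,R+3\}$, $h=0$, and the following data.
\[
\begin{array}{c|ccc}
i&\lambda_i&\lambda_id_i&C_i\\\hline
0&14\mu&14\mu&\mu+m+R\\
1,\dots,R&v_i-v_{i+1}&b^{e_i}/R&0\\
R+1&\xi&\xi^{-Z}&0\\
R+2,\ R+3&\xi&0&Z
\end{array}
\]
\end{definition}

Since $m_{j+1}\ge6m_j$, $\mu\le6^R(12R+2)$, $R\ge12$ and $b^{12}>56$, we have
\begin{equation}\label{eq:sizes}
m+R\le\mu/5,\qquad C_N=7\mu+m\le8\mu\le12^R,\qquad b^{m_1}>42R\mu .
\end{equation}

\begin{lemma}\label{lem:up}
Let $P=\{0,\dots,R\}$. Then $c(P)\le13\mu+4$ and $c(P\cup\{R+2,R+3\})\le7\mu+4$. Moreover, $c(\{R+1,R+2\})\le1$ and $c(\{R+1,R+3\})\le1$.
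\end{lemma}

\begin{lemma}\label{lem:down}
In the situation of Definition~\ref{def:hard}, $c^g(N)\ge10\mu+6$.
\end{lemma}

Let $g^*(C)$ be the least $g$ for which the sponsored game has a non-empty core in all situations with $C_N\le C$.

\begin{theorem}\label{thm:tight}
\begin{enumerate}
\item[(a)] For all $C\ge1$, $\ \frac15\ln C-6\le g^*(C)\le5\ln(C+2)+12$.
\item[(b)] If $0<\varepsilon\le e^{-2}$ and $0\le g\le\frac1{15}\ln\ln(1/\varepsilon)-6$, then some situation has $c^g(N)>\cl+\varepsilon W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Weight $\frac12$ on each of the four coalitions in Lemma~\ref{lem:up} is a balanced map. So $\cl\le10\mu+5$, and Lemma~\ref{lem:down} gives $c^g(N)\ge\cl+1$. By \eqref{eq:crit} and \eqref{eq:sizes}, $g^*(C)>g$ whenever $12^{2g+12}\le C$. Since $2\ln12<5$, this gives the lower bound in (a). The upper bound is Theorem~\ref{thm:main}(a).

For (b), note that $e_R\le\mu^2$, so $W\le3\xi^{-Z}$. Also $\ln(1/\xi)\le3\mu^2$. Hence $\ln(2W)\le(8\mu)^3$, and $\ln\ln(2W)\le3R\ln12\le15g+90\le\ln\ln(1/\varepsilon)$. So $\varepsilon W\le\frac12$.
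\end{proof}

\section{Concluding remarks}\label{sec:end}

With ample repair capacity, the choice of pooling strategy remains decisive. Threshold pooling is no longer exactly stable, but in the worst case it is $\Theta(\log C)$ donated parts away from stability. Full pooling can be arbitrarily far away.

These results have limits. We have not optimized the constants, and for small pools our bounds exceed the size of the pool. The lower bounds use extreme parameters and binding capacities. Without binding capacities, Example~\ref{ex:free} shows that a subsidy can be necessary, but we do not know whether the order in Corollary~\ref{cor:cash} is best possible. The merged policy is explicit, whereas the cost allocation comes from a linear program with one constraint per coalition. Finally, we do not cover travel times between stock points, or policies that use elapsed repair times when these are not exponential.

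\section{Appendix}

\pf{Proof of Lemma~\ref{lem:basic}}
(i) Since $\kappa$ is balanced,
\[
\sk L_S(s)=\sum_i\lambda_i\Big(s-\int_0^sq_i\Big)=\sum_i\lambda_i\Big(s-\beta_i+\int_s^1q_i\Big).
\]
All terms are non-negative. Dropping those with $\beta_i>s$ gives the inequality. For the identities, take $s=1$ and use $L_S(1)=M_S(1)\le K_S$.

(ii) The ratio $M(s)/s$ is non-increasing and $L(s)/s$ is non-decreasing. Both are continuous. By (i), $\alpha(1)=\ln(1+1/L(1))\ge1/(\bar K+1)$.

(iii) By (i), $M(t_k)\ge L(t_k)+t_0$ with $t_0>0$. So $t_{k+1}>t_k$ if $t_k<1$. If $t_{k+1}<1$, then $L(t_{k+1})=M(t_k)$ by continuity. Each such step raises $L$ by at least $t_0$, so there are finitely many. With $\tau=t_{k+1}/t_k$, we get $M(t_{k+1})\le\tau M(t_k)=\tau L(t_{k+1})$ and $\tau L(t_k)\le L(t_{k+1})=M(t_k)$. \hfill$\square$

\pf{Proof of Lemma~\ref{lem:build}}
Let $\tilde\beta_i=\max\{\beta_i,\varepsilon\}$ and $\tilde L(s)=\sum_i\lambda_i(s-\tilde\beta_i)^+$ for $s\ge0$. This function vanishes on $[0,t_0]$, increases strictly afterwards, and is at most $L$ on $(0,1]$. Put $y_{-1}=0$ and $y_0=t_0$, and define $y_1<\dots<y_K$ by
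\[
\tilde L(y_{k+1})-\tilde L(y_k)=(K-k)(y_k-y_{k-1}),\qquad k=0,\dots,K-1 .
\]
Let $p_i(K-k)$ be the fraction of the interval $(y_{k-1},y_k]$ that lies above $\tilde\beta_i$. This is a randomized threshold policy, and $u_{K-k}(y_k-y_{k-1})=\tilde L(y_k)-\tilde L(y_{k-1})$. So \eqref{eq:balance} holds with $\pi_{K-k}=(y_k-y_{k-1})/y_K$, and $B_i\le\tilde\beta_i/y_K$. It suffices to show that $y_K\ge1$.

Suppose that $y_K<1$, and let $Y_k=\sum_{j=0}^k(K-j)(y_j-y_{j-1})$. We prove $y_k\ge t_k$ by induction. Assume that it holds for all indices up to $k$. Then $\nu(s)\ge j$ on $(y_{j-1},y_j]$ for $j\le k$, and \eqref{eq:goal} gives
\[
Y_k\ge\int_0^{y_k}(K-\nu)\ge\int_0^{y_k}(1+\bar K-G)=M(y_k).
\]
If $k<K$, then $L(y_{k+1})\ge\tilde L(y_{k+1})=Y_k\ge M(t_k)\ge L(t_{k+1})$. Since $L$ increases strictly where it is positive, $y_{k+1}\ge t_{k+1}$. For $k=K$ we obtain $M(y_K)\le Y_K=Y_{K-1}\le L(y_K)$. This contradicts Lemma~\ref{lem:basic}(i). \hfill$\square$

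\pf{Proof of Lemma~\ref{lem:mid}}
Set $\rho_S(s)=0$ if $\alpha(s)=\infty$. Otherwise write $\alpha=\alpha(s)$ and $U=U(s)>0$, and define
\[
\theta_S=\frac1{sU}\sum_{i\in S:\,\beta_i\le s}\lambda_i\int_0^sp_i^S,\qquad m_S=\frac{M_S(s)}s,\qquad
\rho_S(s)=\frac1{s\alpha^2}\Big[(1+\alpha)\theta_S-e^{-\alpha}\,\frac{m_S+\theta_S}U\Big]^+ .
\]
Note that $0\le\theta_S\le1$.

\emph{Parts (i) and (iii).} If $\theta_S=0$, then $\rho_S(s)=0$. This covers the stock-out level. Now let $\theta=\theta_S>0$, and let $s$ lie in level $n$. Put $r=T_n/T_{n+1}$, $\ell=\theta U$ and $y=(m_S+\theta)/\ell$. Since $\ell\le L_S(s)/s\le m_S$, we have $y>1$.

Let $X$ have distribution $\pi$. The ratios $\pi_{j+1}/\pi_j=u_j/(j+1)$ are non-increasing. So $X-n-1$ given $X>n$ is smaller in likelihood ratio than $X-n$ given $X\ge n$. Together with the concavity of $M_S$, this gives
\[
\frac{M_S(T_{n+1})}{T_{n+1}}=\mathbb E[X\mid X>n]\le1+\mathbb E[X\mid X\ge n]=1+\frac{M_S(T_n)}{T_n}\le1+m_S .
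\]
Also $L_S(T_n)/T_n\ge\ell$ by convexity. By \eqref{eq:grid} and Bernoulli's inequality,
\begin{equation}\label{eq:ratio}
r\le\frac{m_S+1}\ell\le1+\frac{y-1}\theta\le\min\{y^{1/\theta},\,y/\theta\}.
\end{equation}
The convex function $1/\ln y$ on $(1,\infty)$ lies above its tangent at $e^\alpha$. Hence
\[
s\rho_S(s)=\theta\,\frac{[1+\alpha-ye^{-\alpha}]^+}{\alpha^2}\le\frac\theta{\ln y}\le\frac1{\ln r}.
\]
Integrating over the level gives (i). If $\rho_S(s)>0$, then $y<(1+\alpha)e^\alpha$, so $\theta\le(1+\alpha)e^\alpha/r$ by \eqref{eq:ratio}. As $s\rho_S(s)\le\theta(1+\alpha)/\alpha^2$, this gives (iii).

\emph{Part (ii).} Let $z=sU/L(s)$. Since $s-\beta_i\le\int_0^s(1-q_i)\le s$, we have $1/z\le\sk\theta_S\le1$. Thus $\sk(m_S+\theta_S)\le M(s)/s=e^\alpha U/z$, and
\[
\sk\rho_S(s)\ge\frac1{s\alpha^2}\Big(\frac{1+\alpha}z-\frac1z\Big)=\frac1{s\alpha z}.
\]
The function $\alpha$ is Lipschitz on $[t_k,t_{k+1}]$. Almost everywhere, $s\alpha'=sM'/M-z\le1-z$, and so $1/z\ge2-z\ge1+s\alpha'$. Put $x=\alpha(t_k)/\alpha(t_{k+1})$. By Lemma~\ref{lem:basic}(ii) and (iii),
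\[
\sk\int_{t_k}^{t_{k+1}}\rho_S\ge\int_{t_k}^{t_{k+1}}\Big(\frac1{s\alpha}+\frac{\alpha'}\alpha\Big)ds\ge\frac1x-\ln x\ge1-2\ln x .\tag*{$\square$}
\]

\pf{Proof of Lemma~\ref{lem:light}}
Let $Q=\Gamma^2$, $\sigma=se^{-3A}$ and $v_0=\sigma/Q$. As long as $U(v_k)>0$, put $v_{k+1}=v_kU(v_k)/(2Q)$. Since $U(s/2)\le2L(s)/s\le2\Gamma e^{-A}\le1$, this sequence decreases and $U(v_k)\le1$.

Fix $k$ with $U=U(v_k)>0$, and let $z=Qv_k\le\sigma$. Define
\[
\theta_S=\frac1U\sum_{i\in S:\,\beta_i\le v_k}\lambda_ip_i^S(z)\in[0,1].
\]
If $\beta_i\le v_k$, then $q_i(z)\le\beta_i/z\le1/Q$. So $\sk\theta_S\ge1-1/Q$. Call $S$ \emph{active} if $\theta_S>K_S/Q$. The active coalitions have total weight at least $1-(1+\bar K)/Q\ge1-1/\Gamma$.

Let $S$ be active, and let $z$ lie in its level $n$. Then $T=T_{n+1}$ is a grid point, and
\[
\theta_SU(z-T)\le u_n\pi_n=(n+1)\pi_{n+1}\le K_ST\le\theta_SQT .
\]
Hence $T\ge zU/(Q+U)\ge Qv_{k+1}$. So every active coalition has a grid point in $[Qv_{k+1},Qv_k)$. These intervals are disjoint and lie below $\sigma$. The sequence therefore stops at an index $r$ with $r(1-1/\Gamma)\le G(\sigma)\le\Gamma-2$. It follows that $r+1\le\Gamma$ and $r\le G(\sigma)+1$.

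We claim that $t_j\ge(2Q)^{-j}v_{r-j}$ for $0\le j\le r$. For $j=0$ this holds because $U(v_r)=0$. If it holds for some $j<r$, then convexity and $L(v)\le vU(v)$ give
\[
L\big((2Q)^{-j-1}v_{r-j-1}\big)\le(2Q)^{-j-1}L(v_{r-j-1})\le(2Q)^{-j}v_{r-j}\le t_j\le M(t_j),
\]
so it holds for $j+1$. Thus $t_r\ge(2Q)^{-\Gamma}\sigma=se^{-4A}$. By Lemma~\ref{lem:basic}(iii), every step that ends below $s$ multiplies $t_k$ by at least $e^A$. Hence $t_{r+4}\ge s$, and $\nu(s)\le r+4\le G(\sigma)+5$. \hfill$\square$

\pf{Proof of Lemma~\ref{lem:heavy}}
\emph{One coalition.} Let $\pi_S(s)$ be the length of the level of $S$ that contains $s$. Suppose that $K_S\ge1$ and $0<a<b<1$, so that $D_S(a)>0$. Put
\[
\Phi=\int_a^b\frac{ds}{\pi_S(s)},\qquad x=\frac{L_S(b)-L_S(a)}{D_S(a)},\qquad\tau=\frac ba,\qquad\eta=\frac{b-a}{1-b}.
\]
We claim that
\begin{equation}\label{eq:phi}
\Phi\ge\min\{x-\eta,\ 1+(x-1)/\tau\}.
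\end{equation}
Write $a=T_{n+1}+\varphi\pi_n$ with $0\le\varphi<1$. By \eqref{eq:grid}, $D_S(a)=(1-\varphi)u_n\pi_n+\varphi n\pi_n$.

\emph{Case 1: $b\le T_n$.} Here $x-\Phi=(b-a)\varphi(u_n-n)/D_S(a)$. The concave function $D_S$ has right derivative $n-u_n$ at $a$ and vanishes at $1$. So $u_n-n\le D_S(a)/(1-a)$, and $x-\Phi\le\eta$.

\emph{Case 2: $b>T_n$.} Let $a'=T_n+\varphi\pi_{n-1}$. Then $\int_a^{a'}ds/\pi_S(s)=1$ and $L_S(a')-L_S(a)=D_S(a)$. Let $w(s)$ be the value of $D_S$ at the left end of the level that contains $s$. By \eqref{eq:grid}, and with signed integrals,
\[
\Phi=1+\int_{a'}^b\frac{u_S}{w},\qquad\int_{a'}^bu_S=(x-1)D_S(a).
\]
The left ends that occur here lie in $(a,b)$. Since $D_S$ is concave and vanishes at $0$ and $1$, we have $D_S(a)/(1+\eta)\le w\le\tau D_S(a)$. If $x\ge1$, this gives $\Phi\ge1+(x-1)/\tau$. If $x<1$, it gives $\Phi\ge1-(1-x)(1+\eta)\ge x-\eta$. This proves \eqref{eq:phi}.

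For $x>0$ we have $x\ge2-1/x$ and $1+(x-1)/\tau\ge2-1/x-(1-\tau^{-1/2})^2$. Hence
\begin{equation}\label{eq:phi2}
\Phi\ge2-\frac1x-\eta-\frac{(\ln\tau)^2}4 .
\end{equation}

\emph{One step.} Let $t_j<\dots<t_m$ be the points of the sequence in $(s_*,1)$. If there are none, the lemma is trivial. For $j\le k\le m$, put $\Delta_k=t_{k+1}-t_k$, $U_k=U(t_k)>0$, $F_k=M(t_k)-L(t_k)$ and
\[
\gamma_k=\frac1{F_k}\sum_{i:\,\beta_i\le t_k}\lambda_i\int_{t_k}^{t_{k+1}}q_i,\qquad
\theta_{S,k}=\frac1{F_k}\sum_{i\in S:\,\beta_i\le t_k}\lambda_i\int_{t_k}^{t_{k+1}}p_i^S,\qquad
\delta_{S,k}=\frac{D_S(t_k)}{F_k}.
\]
Since $F_k\ge L(t_{k+1})-L(t_k)\ge U_k\Delta_k$, both $\gamma_k$ and $\theta_{S,k}$ lie in $[0,1]$.

Let $k<m$. Define $\Phi_{S,k}$, $\tau_k$ and $\eta_k$ as above with $[a,b]=[t_k,t_{k+1}]$, and let $\chi_k=1-U_k/U_{k+1}$. Now $F_k=L(t_{k+1})-L(t_k)\le U_{k+1}\Delta_k$, so
\begin{equation}\label{eq:theta}
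1-\chi_k-\gamma_k\le\frac{U_k\Delta_k}{F_k}-\gamma_k=\sk\theta_{S,k}\le1 .
\end{equation}
The players with $t_k<\beta_i\le t_{k+1}$ contribute at most $(U_{k+1}-U_k)\Delta_{k+1}/F_{k+1}\le\chi_k$ to $\gamma_{k+1}$. Moreover, $M-L$ is concave and non-negative, so $F_{k+1}/F_k\ge(1-t_{k+1})/(1-t_k)\ge1-\eta_k$. We apply Lemma~\ref{lem:basic}(i) at $t_k$ and keep the integrals up to $t_{k+2}$. This gives
\begin{equation}\label{eq:delta}
\sk\delta_{S,k}\le1-\gamma_k-\frac{F_{k+1}}{F_k}(\gamma_{k+1}-\chi_k)^+\le1-\gamma_k-\gamma_{k+1}+\chi_k+\eta_k .
\end{equation}
If $\theta_{S,k}>0$, then $K_S\ge1$ and $x\ge\theta_{S,k}/\delta_{S,k}$. So \eqref{eq:phi2} yields
\[
\theta_{S,k}\Phi_{S,k}\ge2\theta_{S,k}-\delta_{S,k}-\theta_{S,k}\big(\eta_k+\tfrac14(\ln\tau_k)^2\big).
\]
This also holds if $\theta_{S,k}=0$. Summing over $S$ and using \eqref{eq:theta} and \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:step}
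1\le\sk\theta_{S,k}\Phi_{S,k}+(\gamma_k-\gamma_{k+1})+3\chi_k+2\eta_k+\tfrac14(\ln\tau_k)^2 .
\end{equation}

\emph{All steps.} Multiply \eqref{eq:step} by $\omega_k=\omega(t_{k+1})$ and sum over $j\le k<m$. Since $\alpha(t_j)\le\frac12$, we have for all $s$
\begin{equation}\label{eq:U}
(1-s)U(s)\le L(1)\le M(t_j)/t_j\le\sqrt e\,L(t_j)/t_j\le\sqrt e\,U_j .
\end{equation}
The four error terms are bounded as follows.
\begin{itemize}
\item $\sum\omega_k(\gamma_k-\gamma_{k+1})\le1$, by summation by parts.
\item $\sum\omega_k\chi_k\le\sum(1-t_{k+1})\ln(U_{k+1}/U_k)\le\int_{t_j}^1\ln(U(s)/U_j)\,ds\le\frac32$, by \eqref{eq:U}.
\item $\sum\omega_k\eta_k\le\sum\Delta_k\le1$.
\item $\sum(\ln\tau_k)^2\le\alpha(t_j)\ln(1/t_j)\le1$, by Lemma~\ref{lem:basic}(iii) and $t_j\ge\varepsilon$.
\end{itemize}
Each level of $S$ contributes to $\sum_k\omega_k\theta_{S,k}\Phi_{S,k}$ at most the largest value of $\omega_k\theta_{S,k}$ among the steps that meet it. For a level with left end $T\ge s_*$, this is at most $\omega(T)$. At most one other level meets $(s_*,1)$. For that level we use the convexity of $L_S$:
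\[
\omega_k\theta_{S,k}\le(1-t_{k+1})\frac{L_S(t_{k+1})-L_S(t_k)}{U_k\Delta_k}\le\frac{L_S(1)}{U_j}.
\]
By \eqref{eq:U}, these bounds have weighted sum $L(1)/U_j\le\sqrt e$. Finally, $\omega(t_j)\le1$. The constants add up to $1+\frac92+2+\frac14+\sqrt e+1<11$. \hfill$\square$

\pf{Proof of Lemma~\ref{lem:count}}
\emph{First bound.} We show that $\nu(s)\le G(s)+E$ for all $s$. Take $\Gamma$ and $A$ as in Lemma~\ref{lem:light}, and let $s_1=\max\{s\le1:\alpha(s)\ge A\}$. That lemma settles $s\le s_1$. So let $s>s_1$, and put $\sigma=s_1e^{-3A}$. On $[s_1,1]$ we have $1/\Gamma\le\alpha\le A$. We sum Lemma~\ref{lem:mid}(ii) over the steps contained in $[s_1,s)$ and get
\[
\nu(s)-\nu(s_1)\le1+\sk\int_{s_1}^s\rho_S+2\ln(A\Gamma).
\]
By Lemma~\ref{lem:mid}(i), the levels with left end in $[\sigma,s)$ contribute at most $G(s)-G(\sigma)$ to the sum. Each coalition has at most one other level that meets $(s_1,s)$. If this is not the stock-out level, then $K_S\ge1$ and its endpoints have ratio $r\ge e^{3A}$. By Lemma~\ref{lem:mid}(iii) and $e^A\ge4\Gamma^4$, it contributes at most
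\[
(1+\Gamma)^2e^A\,\frac{\ln r}r\le(1+\Gamma)^2\,3Ae^{-2A}\le\frac1\Gamma .
\]
The coalitions with $K_S\ge1$ have total weight at most $\bar K<\Gamma$, so these levels contribute at most $1$ together. Since $\nu(s_1)\le G(\sigma)+5$, we obtain $\nu(s)\le G(s)+7+2\ln(A\Gamma)$. Finally, $\ln(2\Gamma^2)\le2\sqrt\Gamma$ gives $2\ln(A\Gamma)\le2+5\ln\Gamma$.

\emph{Second bound.} Let $\Lambda=\ln(1/\varepsilon)$, fix $\sigma\in(0,1]$, and use the weight $\omega(s)=(1-s/\sigma)^+$. Then \eqref{eq:goal} reads
\[
\sum_k\omega(t_k)\le\sk\sum_T\omega(T)+E .
\]
If $t_1<1$, then $\alpha(t_1)\le\ln(t_1/t_0)\le\Lambda$. For $k\ge1$ with $t_{k+1}\le s_*$ and $t_{k+1}<1$, Lemma~\ref{lem:mid}(ii) gives
\[
\omega(t_{k+1})\le\sk\int_{t_k}^{t_{k+1}}\omega\rho_S+2\ln\frac{\alpha(t_k)}{\alpha(t_{k+1})}.
\]
We sum over these $k$, using $\alpha(s_*)\ge1/\Lambda$, $\omega(1)=0$ and Lemma~\ref{lem:mid}(i). This gives
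\[
\sum_{k:\,t_k\le s_*}\omega(t_k)\le2+\sk\sum_{T<s_*}\omega(T)+4\ln\Lambda .
\]
Adding Lemma~\ref{lem:heavy} completes the proof. \hfill$\square$

\bigskip
The remaining proofs use the following elementary facts.

\begin{lemma}\label{lem:aux}
Consider a threshold policy in which player $0$ has threshold $x$.
\begin{enumerate}
\item[(i)] We have $B_i=T_{n_i}\ge\pi_{n_i}$ for all $i$, and $T_{n+1}\le T_nu_n/(n+1)$ for all $n$.
\item[(ii)] We have $\lambda_0(1-B_0)\le x$.
\item[(iii)] Suppose that $r=x/\lambda_0\le\frac12$ and that the other players have total demand rate $v\le\frac12$. Then $\pi_x\ge\frac13$ and $\lambda_0(1-B_0)\ge x-4r-v$.
\end{enumerate}
\end{lemma}

\pf{Proof of Lemma~\ref{lem:aux}}
The first claim of (i) is immediate, and the second holds because the ratios $\pi_{n+1}/\pi_n$ are non-increasing. For (ii), note that $\lambda_0\sum_{n<x}\pi_n\le\sum_{n<x}(n+1)\pi_{n+1}\le x$. For (iii), \eqref{eq:balance} gives $\pi_{x-j}\le r^j\pi_x$ and $\pi_{x+j}\le2^{-j}\pi_x$. Hence $\pi_x\ge\frac13$, and the mean number of parts in repair is at least $x-\sum_jjr^j\ge x-4r$. This mean equals the total rate of accepted demands, of which the other players account for at most $v$. \hfill$\square$

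\pf{Proof of Lemma~\ref{lem:up}}
By \eqref{eq:sizes}, $v_1<\frac16$, so all players other than $0$ together have rate at most $\frac12$. We give players $R+2$ and $R+3$ threshold $0$. In the first two coalitions we use increasing thresholds $n_0,\dots,n_R$, so that $u_n=v_j$ for $n_{j-1}\le n<n_j$.

Coalition $P\cup\{R+2,R+3\}$ has $7\mu+m$ parts. Take $n_0=7\mu$ and $n_j=n_{j-1}+m_j$. In block $j$ we have $u_n/(n+1)\le b^{-a_j}$. So $B_j\le b^{-e_j}$ by Lemma~\ref{lem:aux}(i).

Coalition $P$ has $\mu+m+R$ parts. Take $n_0=\mu$ and $n_j=n_{j-1}+m_j+1$. Since $b^6>7$, in block $j$ we have $u_n/(n+1)\le7b^{-a_j}\le b^{-6m_j}$. As $6m_j(m_j+1)=m_ja_j$, again $B_j\le b^{-e_j}$.

In both cases, players $1,\dots,R$ cost at most $1$ together. Player $0$ costs at most $14\mu-n_0+3$ by Lemma~\ref{lem:aux}(iii). Finally, player $R+1$ with $Z$ parts has $B_{R+1}\le\xi^Z$. \hfill$\square$

\pf{Proof of Lemma~\ref{lem:down}}
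For $i=1,\dots,R+1$, the rates $\lambda_i$ are below $1$ and decrease, while the products $\lambda_id_i$ exceed $1$ and increase. So $0<d_0<\dots<d_{R+1}$. By Theorem~\ref{thm:miller}, some optimal policy has thresholds $n_0\le\dots\le n_{R+1}\le7\mu+m+g<8\mu$, and the thresholds of players $R+2$ and $R+3$ are at most $n_0$. Suppose that its cost is below $10\mu+6$, and hence below $14\mu$.

We first consider player $R+1$. Some state has probability at least $1/(8\mu)\ge\zeta$. The ratio $\pi_{n+1}/\pi_n$ is at least $\lambda_R/(8\mu)=\zeta$ for $n<n_R$, and at least $\xi\zeta$ for $n_R\le n<n_{R+1}$. So $B_{R+1}\ge\zeta^{8\mu}\xi^{\,n_{R+1}-n_R}$. If $n_{R+1}-n_R<Z$, this player alone would cost at least $\zeta^{8\mu}/\xi=14\mu$. Therefore
\begin{equation}\label{eq:nR}
n_R\le4\mu+m+R/2+g\le5\mu .
\end{equation}

Next, write $n_j-n_{j-1}=m_j+z_j$ for $j=1,\dots,R$. By \eqref{eq:nR}, the ratios $\pi_{n+1}/\pi_n$ in block $j$ are at least $v_j/(5\mu)=b^{-(a_j-1)}$. By Lemma~\ref{lem:aux}(iii), $\pi_{n_0}\ge\frac13$. Since each player $i\in\{1,\dots,R\}$ costs less than $14\mu$, \eqref{eq:sizes} gives
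\[
\sum_{j\le i}(m_j+z_j)(a_j-1)\ge e_i-\log_b(42R\mu)>e_i-m_1 .
\]
Using $m_{j+1}=a_j$, we can rewrite this as
\begin{equation}\label{eq:z}
\sum_{j\le i}z_j(a_j-1)>\sum_{j<i}a_j\qquad(i=1,\dots,R).
\end{equation}
We claim that the integers $\Sigma_i=z_1+\dots+z_i$ satisfy $\Sigma_i\ge i$. If $i$ were the first exception, summation by parts would give
\[
\sum_{j\le i}z_j(a_j-1)=\Sigma_i(a_i-1)-\sum_{j<i}\Sigma_j(a_{j+1}-a_j)\le(i-1)(a_i-1)-\sum_{j<i}j(a_{j+1}-a_j)=\sum_{j<i}(a_j-1),
\]
which contradicts \eqref{eq:z}. So $n_R-n_0\ge m+R$. By \eqref{eq:nR}, $n_0\le4\mu+g-R/2=4\mu-6$. By Lemma~\ref{lem:aux}(ii), player $0$ then costs at least $10\mu+6$, a contradiction. \hfill$\square$

\pf{Verification of Example~\ref{ex:free}}
We subtract $\lambda_0d_0$ from the cost of every coalition that contains player $0$. This does not affect the claimed inequality. We use the following thresholds, in the order of the players:
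\[
\{0,1,2\}:\ (0,\,k+1,\,k+1),\qquad\{0,1,3\}:\ (\mu,\,\mu+k,\,\mu+k+m),\qquad\{2,3\}:\ (1,\,m+1).
\]
By Lemma~\ref{lem:aux}(i), the first coalition has $B_1=B_2\le2\lambda_1^{k+1}$. The second has $B_1\le2(\lambda_1/\mu)^k$ and $B_3\le B_1(\lambda_3/\mu)^m$. It serves player $0$ at a rate of at least $\mu-0.001$, by Lemma~\ref{lem:aux}(iii). The third has $B_2\le2\lambda_2$ and $B_3\le2\lambda_2\lambda_3^m$. The three costs are thus at most $k+1.01$, $k+m+1.01$ and $m+1.01$. It suffices to show that the grand coalition costs at least $k+m+1.6$.

Suppose not. Since $d_0<d_1<d_2<d_3$, Theorem~\ref{thm:miller} and Lemma~\ref{lem:aux}(ii) give thresholds $n_0\le n_1\le n_2\le n_3$ with
\begin{equation}\label{eq:ex}
\frac{n_0}\mu+(n_3-n_0)+\sum_{i=1}^3\lambda_id_iB_i<k+m+1.6 .
\end{equation}
So $n_3$ is bounded independently of $\lambda_3$. If $n_3-n_2<m$, then $\lambda_3d_3B_3$ is at least a positive constant times $1/\lambda_3$. This violates \eqref{eq:ex} for small $\lambda_3$. Hence $n_3-n_2\ge m$, which gives $n_2-n_0\le k+1$ and $n_3\le103\mu$. By Lemma~\ref{lem:aux}(iii), $\pi_{n_0}\ge\frac13$.

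If $n_1-n_0<k$, then $B_1\ge\frac13(\lambda_1/(103\mu))^{k-1}$ and player $1$ costs more than $\mu$. If $n_1=n_2=n_0+k$, then $B_2\ge\frac13(\lambda_1/(103\mu))^k$ and player $2$ costs more than $\mu$. Therefore $n_1\ge n_0+k$, $n_2=n_0+k+1$ and $n_3=n_2+m$. Now \eqref{eq:ex} gives $n_3\le0.7\mu$, and each of the players $1$ and $3$ costs less than $0.6$.

If $n_1=n_0+k$, player $1$ costs at least $0.7^{-k}/3000>1$. If $n_1=n_0+k+1$, player $3$ costs at least $0.7^{-m}\mu^{-2k-1}/3000>1$. Both cases are impossible. \hfill$\square$

\end{document}
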